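\documentclass[10pt, conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Qb}{\overline{\Q}}
\newcommand{\sO}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{notation}{Notation}

\begin{document}

\title{Multiple-precision evaluation of P-recursive sequences at large indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a sequence $(u_n)$ that satisfies a linear recurrence of order~$s$ with polynomial coefficients over the algebraic numbers, and whose initial terms are computable in quasi-linear time. We show that $u_N$ can be approximated within $2^{-p}\max(|u_N|,\dots,|u_{N+s-1}|)$ in a number of bit operations quasi-linear in $p+\log N$. The generating function may have irregular singularities. The sequence may be a dominant, minimal or intermediate solution of its recurrence; as in Miller's method, the knowledge of its growth rate is built into the algorithm. The result applies in particular to the coefficients of the D-finite series, with data of this kind, that are used to evaluate entire functions with reduced cancellation.
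\end{abstract}

Removing the cancellation from a power series can move the difficulty to its coefficients. The method of Gawronski, M\"uller and Reinhard~\cite{GMR} (GMR for short) writes an entire function as a quotient $G/F$ of better conditioned series. Chevillard and Mezzarobba~\cite{CM} carried it out in arbitrary precision for the Airy function~$\Ai$. Their series $G(x)=\sum G_nx^{3n}$ has positive coefficients, given by
\begin{multline}\label{eq:airy}
(n+1)(n+2)(3n+4)(3n+5)G_{n+2}\\-10(n+1)^2G_{n+1}+G_n=0.
\end{multline}
Unrolling this relation is unstable. But $(G_n)$ happens to be its minimal solution, so that Miller's backward recurrence applies. These authors list the efficient computation of such coefficients among the ingredients of a general GMR algorithm, and leave open the case of recurrences of higher order.

The underlying problem is to compute $p$ bits of the $N$th term of a \emph{P-recursive} sequence, that is, of a solution of
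\begin{equation}\label{eq:rec}
a_s(n)u_{n+s}+\dots+a_1(n)u_{n+1}+a_0(n)u_n=0
\end{equation}
with polynomial coefficients. Boundary value methods~\cite{Olver,Lozier,Wimp} can reach solutions that are not dominant, but they visit every index up to~$N$. Binary splitting~\cite{CC} takes $\sO(N+p)$ bit operations, where $\sO(x)$ stands for $x(\log x)^{O(1)}$. The baby steps-giant steps method~\cite{CC} takes about $\sqrt N$ operations on numbers of at least $p$ bits. Asymptotic expansions usually diverge, and their coefficients need not be P-recursive; already for $N!$, one has to generate Bernoulli numbers~\cite{Joh}. For $N=p^2$, say, none of these methods gives a general bound with an exponent of $p$ below two.

More is known in two neighbouring situations. For D-finite \emph{functions}, van der Hoeven~\cite{vdH16} gave evaluation algorithms that remain uniformly fast near irregular singularities. For sequences, he used Mellin integrals to treat large $N$ and $p$ when the generating function is Fuchsian, at least at its dominant singularities~\cite{vdH25}; see also~\cite{DMM}. This is the closest earlier work that we know of. Its hypothesis excludes all transcendental entire functions, and hence the series of the GMR method.

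In this article, we treat recurrences with arbitrary singularities.

\begin{theorem}\label{thm:main}
Let $(u_n)$ satisfy~\eqref{eq:rec} for $n\ge0$, where $s\ge1$, $a_i\in\Qb[n]$ and $a_0a_s\ne0$. Assume that each fixed term can be approximated within $2^{-t}$ in $\sO(t)$ bit operations. Then there is an algorithm, depending on the sequence, which takes $N,p\ge2$ and returns a floating-point number $\tilde u$ with
\begin{equation}\label{eq:goal}
|\tilde u-u_N|\le2^{-p}\max_{0\le i<s}|u_{N+i}|
\end{equation}
in $\sO(p+\log N)$ bit operations.
\end{theorem}

Floating-point numbers are complex here, with an unbounded exponent written in binary. Up to logarithmic factors, the bound is the cost of reading $N$ and writing $p$ bits. The assumption on the terms only concerns finitely many initial values. It holds if they are algebraic, or are built from constants such as $\pi$ and $\Gamma(1/3)$~\cite{BZ,Joh}.

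The maximum in~\eqref{eq:goal} allows for oscillating sequences. When $u_{n+1}/u_n$ is polynomially bounded, we obtain a true relative error $2^{-p}$ at the same cost. This covers $N!$, the Ap\'ery numbers, the numbers of involutions, and the sequence $(G_n)$ above~\cite[Cor.~1]{CM}.

Our strategy transposes that of~\cite{CM} from functions to sequences. On a block of indices $[n,n+h]$ with $h$ proportional to~$n$, we divide the solutions by hypergeometric \emph{auxiliary sequences}. The \emph{modified sequences} vary slowly, so they can be extrapolated across the whole block from $O(p+\log N)$ consecutive terms. Their finite differences decay rapidly, and we single them out as Miller would, by setting a difference of high order to zero. A condition of this kind is used to locate slow manifolds~\cite{GKKZ}. The blocks are then joined by least squares with a prescribed bound, a device from the theory of ill-posed problems~\cite{KM}. This handles indices up to a fixed power of~$p$. Beyond that point, we use the classical Mellin correspondence between recurrences and differential equations~\cite{Immink} to rewrite the formal solutions as series suited to binary splitting.

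The text is laid out as follows. Sec.~\ref{sec:formal} collects facts on the growth of solutions, and Sec.~\ref{sec:error} derives stability estimates from them. Sections \ref{sec:extra} to~\ref{sec:moderate} deal with moderate indices, and Sections \ref{sec:integrals} and~\ref{sec:large} with large ones. In Sec.~\ref{sec:complete}, we prove Theorem~\ref{thm:main} and return to the GMR method.

\section{Formal solutions and growth}\label{sec:formal}

The sequence is fixed throughout. Constants may depend on it, but not on $N$ or~$p$. We write $\|\cdot\|$ for the maximum norm and its operator norm. With $U_n=(u_n,\dots,u_{n+s-1})^{\mathrm T}$, the recurrence becomes
\begin{equation}\label{eq:sys}
U_{n+1}=A(n)U_n,\qquad A\in\mathrm{GL}_s(\Qb(n)).
\end{equation}
Bounded indices and eventually zero sequences pose no problem. After a shift, we may thus assume that $a_0(n)a_s(n)\neq0$ for $n\ge0$ and that $U_0\neq0$.

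We use two consequences of the formal classification of difference equations.

\begin{proposition}[\cite{Birkhoff,Turrittin,Praagman}]\label{prop:formal}
There is an integer $m\ge1$ with the following properties.

(a) For some $\hat T\in\mathrm{GL}_s(\C((z^{-1/m})))$, the matrix $\hat T(z+1)^{-1}A(z)\hat T(z)$ is upper triangular.

(b) Equation~\eqref{eq:rec} has formal solutions $\hat f_1,\dots,\hat f_s$, with nonzero Casoratian $\det(\hat f_j(n+i))$, each of the form
\begin{equation}\label{eq:formal}
\Gamma(n)^\mu\beta^ne^{q(n)}\sum_{k\ge0}b_k(\log n)\,n^{\alpha-k/m}.
\end{equation}
Here $m\mu\in\Z$, $\beta\in\Qb\setminus\{0\}$, $\alpha\in\C$, $q(n)=\sum_{0<k<m}q_kn^{k/m}$, and the $b_k$ are polynomials of degree less than~$s$.
\end{proposition}

\begin{lemma}\label{lem:normal}
There are matrices $T$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_s)$, with nonzero determinants and with entries in $\Qb[z^{1/m},z^{-1/m}]$, such that
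\begin{equation}\label{eq:normal}
T(z+1)^{-1}A(z)T(z)=\Lambda(z)+O\bigl(|z|^{-2}\min_i|\lambda_i(z)|\bigr)
\end{equation}
as $z\to\infty$ with $\re z>0$.
\end{lemma}

\begin{IEEEproof}
Multiply $\hat T$ on the right by $\diag(z^{-K},\dots,z^{-sK})$. The $(i,j)$ entry of the triangular matrix gets multiplied by $(z+1)^{Ki}z^{-Kj}$. The orders of the diagonal entries at infinity do not change, while those above the diagonal drop by at least~$K$. For a large integer~$K$, we obtain~\eqref{eq:normal} as a relation between formal series. It persists when $T$ and $\Lambda$ are truncated far enough, and both sides then converge at infinity.

Now fix the supports of $T$ and $\Lambda$ and the orders of $\det T$ and of the~$\lambda_i$. Our requirements become finitely many polynomial equations and inequations over $\Qb$ in the coefficients. They have a complex solution, hence an algebraic one.
\end{IEEEproof}

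Call \emph{weight} a function
\[
w(n)=\exp\Bigl(\mu n\log n+\sum_{k=1}^m\gamma_kn^{k/m}\Bigr)
\]
with real coefficients. Only finitely many weights will occur. We say that $w$ \emph{exceeds} $w'$ if $g=w/w'$ tends to infinity. In that case, for large~$n$, the function $g$ increases and
\begin{equation}\label{eq:exceeds}
g(n^2)\ge g(n)^2,\qquad g(n)\ge\exp(n^{1/(2m)}).
\end{equation}
Otherwise, $g$ is nonincreasing for large~$n$.

\begin{lemma}\label{lem:fund}
There are weights $w_1,\dots,w_s$ such that \eqref{eq:sys} has a fundamental matrix
\[
\Phi(n)=W(n)\diag(w_j(n)),\qquad\|W(n)^{\pm1}\|\le n^{O(1)}.
\]
For a fixed large $n_*$, they satisfy
\begin{equation}\label{eq:wj}
\log w_j(n)=\sum_{n_*\le k<n}\log|\lambda_j(k)|+O(\log n).
\end{equation}
One of them, denoted $\Omega$, satisfies $\log\|U_n\|=\log\Omega(n)+O(\log n)$.
\end{lemma}

\begin{IEEEproof}
The discrete Levinson theorem~\cite{BL} includes the following statement. Suppose that each difference $|\lambda_i(n)|-|\lambda_j(n)|$ is eventually nonnegative or eventually nonpositive, and that $\sum_n\|E(n)\|/\min_i|\lambda_i(n)|<\infty$. Then $V_{n+1}=(\Lambda(n)+E(n))V_n$ has a fundamental matrix $(I+o(1))\prod_{n_*\le k<n}\Lambda(k)$.

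This applies to~\eqref{eq:normal}, because $|\lambda_i(n)|^2-|\lambda_j(n)|^2$ is a real Laurent polynomial in~$n^{1/m}$. Summing the expansion of $\log|\lambda_j(k)|$ gives a weight satisfying~\eqref{eq:wj}, and $T(n)^{\pm1}$ is polynomially bounded. This yields~$\Phi$. Finally, write $U_n=\Phi(n)c$ and let $\Omega$ be the largest of the $w_j$ with $c_j\ne0$.
\end{IEEEproof}

The choice of $\Omega$ among the $w_j$ is built into our algorithm. It plays the part that minimality plays in Miller's method.

\section{Error analysis}\label{sec:error}

\begin{notation}
We set
\[
d=3p+C_0\lceil\log_2N\rceil,\qquad\eps=2^{-d}.
\]
We write $x\preceq y$ when $x\le N^Cy$ for a constant $C$ independent of~$C_0$, and $x\approx y$ when $x\preceq y\preceq x$.
\end{notation}

The integer $C_0$ is fixed last. The indices $n$ in our estimates are at least $d$ and at most $O(N^2)$. By taking $C_0$ large, we may assume that they are large, and that a quantity $\preceq\eps^{1/2}$ is negligible compared with a quantity~$\succeq1$.

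Exact computations take place in a fixed number field. The \emph{size} of an element is the bit length of its rational coordinates in a fixed basis. A nonzero element of size $\ell$ has modulus between $2^{-O(\ell)}$ and $2^{O(\ell)}$, and can be rounded to $t$ bits in time $\sO(\ell+t)$. By binary splitting, a product of $K$ matrices of fixed dimension with entries of size~$\ell$ takes time $\sO(K\ell)$, and it has size $O(K\ell)$. Elementary functions at precision $t$ take time $\sO(t)$~\cite{BZ,CC}.

The \emph{defect} of a vector sequence $Y$ at $n$ is $\|Y(n+1)-A(n)Y(n)\|$. The next lemma says that a sequence with small defect stays close to a true solution. It also says that a crude bound far to the right is enough to control the instability.

\begin{lemma}\label{lem:stab}
Let $w$ be one of our weights, and let $Y$ be defined on the integers of $[a,b]\subset[d,2N^2]$, with defect at most $\delta w(n)$ for $a\le n<b$.

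(a) Some solution $Z$ of~\eqref{eq:sys} satisfies $\|Y(n)-Z(n)\|\preceq\delta w(n)$ on $[a,b]$.

(b) Suppose also that $a\le N$, $N^2\le b$, $\|Y(a)\|\le\delta w(a)$ and $\|Y(b)\|\le Mw(b)$, where $M\ge\delta$. Then $\|Y(N)\|\preceq\sqrt{\delta M}\,w(N)$.
\end{lemma}

\begin{IEEEproof}
Let $y=\Phi^{-1}Y$ and $g_i=w_i/w$. As $w_i(n+1)\approx w_i(n)$, Lemma~\ref{lem:fund} gives
\[
|y_i(n+1)-y_i(n)|\preceq\delta/g_i(n).
\]
Put $c_i=y_i(b)$ if $w_i$ exceeds $w$, and $c_i=y_i(a)$ otherwise. Sum the increments from the chosen endpoint to~$n$. In both cases $1/g_i$ is largest at~$n$, so that $|y_i(n)-c_i|\preceq\delta/g_i(n)$. Thus $Z=\Phi c$ satisfies~(a).

Under the hypotheses of (b), we get $|c_i|g_i(a)\preceq\delta$ and $|c_i|g_i(b)\preceq M$. If $w_i$ does not exceed $w$, then $|c_i|g_i(N)\preceq\delta$. If it does, \eqref{eq:exceeds} gives $g_i(N)^2\le g_i(a)g_i(b)$, whence $|c_i|g_i(N)\preceq\sqrt{\delta M}$. This bounds $Z(N)$, and hence~$Y(N)$.
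\end{IEEEproof}

Let $1\le\rho\le\eps^{-1/(2s)}$. A \emph{frame} on $[a,b]$, with weights $v_1,\dots,v_s$ and \emph{slack}~$\rho$, is a sequence of matrices $Y(n)=H(n)\diag(v_j(n))$ whose $j$th column has defect $\preceq\eps v_j(n)$, and such that
\[
\|H(n)\|\preceq\rho,\qquad|\det H(n)|\succeq1.
\]

\begin{corollary}\label{cor:frame}
Given a frame on $[a,b]\subset[d,2N^2]$, there is $\xi\in\C^s$ such that, throughout $[a,b]$,
\begin{align*}
|\xi_j|\,v_j(n)&\preceq\rho^{s-1}\Omega(n),\\
\|U_n-Y(n)\xi\|&\preceq\eps\rho^{s-1}\Omega(n).
\end{align*}
\end{corollary}

\begin{IEEEproof}
Replace each column by a true solution, using Lemma~\ref{lem:stab}(a). This changes $H$ by $\preceq\eps$, and its determinant by $\preceq\eps\rho^{s-1}\le\eps^{1/2}$. The new columns therefore form a basis of solutions. Let $\xi$ be the coordinates of $U$ in this basis. Cramer's rule gives the first bound, and the second follows.
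\end{IEEEproof}

\section{Extrapolation of the modified sequences}\label{sec:extra}

We now consider a nearly diagonal system, in which the components indexed by a set $S$ vary slowly and the others vary fast. We write $\Delta f(x)=f(x+1)-f(x)$, and $e_j$ for the $j$th unit vector.

\begin{proposition}\label{prop:extra}
Let $\theta\ge1$ and $j\in S\subset\{1,\dots,s\}$. Let $B=\diag(r_i)+E$, where the $r_i$ and the $s\times s$ matrix $E$ are holomorphic on the disc $|x|\le4d\theta$. Assume that, on this disc,
\begin{gather*}
|r_i-1|\le\frac1{8\theta}\quad(i\in S),\qquad|r_i-1|\ge\frac8\theta\quad(i\notin S),\\
|E_{ik}|\le\frac1{8s^2\theta}\quad(1\le i,k\le s).
\end{gather*}
There is a unique vector $P$ of polynomials of degree at most $d$ such that
\begin{equation}\label{eq:bvp}
\begin{gathered}
P(x+1)=B(x)P(x)\quad(x=0,\dots,d-1),\\
P_i(0)=\delta_{ij}\ \ (i\in S),\qquad\Delta^dP_i(0)=0\ \ (i\notin S).
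\end{gathered}
\end{equation}
It satisfies $\|P(0)-e_j\|\le1/(12s)$. For all integers $0\le x\le d\theta/(300s)$, we have $\|P(x)\|\le2e^{d/(300s)}$ and
\[
\|P(x+1)-B(x)P(x)\|\le2(1+\sup\|B\|)\,2^{-d},
\]
the supremum being taken over the disc.
\end{proposition}

\begin{IEEEproof}
Expand polynomials in the Newton basis, $f=\sum_k\Delta^kf(0)\binom xk$, and set
\[
|f|_\theta=\sum_k|\Delta^kf(0)|\,\theta^k,\qquad|P|_\theta=\max_i|P_i|_\theta.
\]
The operator $\Delta$ has norm at most $1/\theta$. The summation operator $\Sigma:\binom xk\mapsto\binom x{k+1}$ has norm~$\theta$. Let $\mathcal If$ be the polynomial of degree less than $d$ that interpolates a function $f$ at $0,\dots,d-1$. On polynomials, $\mathcal I$ truncates the Newton expansion, so its norm is~$1$.

Since $x\binom xk=(k+1)\binom x{k+1}+k\binom xk$, the map $f\mapsto\mathcal I(xf)$ has norm at most $2d\theta$ in degree less than~$d$. If $g$ is holomorphic on the disc, its Taylor series and Cauchy's inequalities therefore give
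\begin{equation}\label{eq:mult}
|\mathcal I(gf)|_\theta\le2\sup|g|\cdot|f|_\theta.
\end{equation}

The last condition in~\eqref{eq:bvp} means that $\deg P_i<d$ for $i\notin S$. Hence \eqref{eq:bvp} is equivalent to the fixed point equations
\begin{align*}
P_i&=\delta_{ij}+\Sigma\,\mathcal I\bigl((r_i-1)P_i+(EP)_i\bigr)&&(i\in S),\\
P_i&=\mathcal I\bigl((r_i-1)^{-1}(\Delta P_i-(EP)_i)\bigr)&&(i\notin S).
\end{align*}
By~\eqref{eq:mult}, the linear parts of the right-hand sides have norms at most
\[
\tfrac14|P_i|_\theta+\tfrac1{4s}|P|_\theta\quad\text{and}\quad\tfrac14|P_i|_\theta+\tfrac1{32s}|P|_\theta,
\]
respectively. We thus have a contraction of ratio~$1/2$. Its fixed point satisfies $|P|_\theta\le2$, and the second estimate then gives $|P_i(0)|\le|P_i|_\theta\le1/(12s)$ for $i\notin S$.

For integers $x\ge0$, we have $\binom xk\le x^k/k!$, so that $\|P(x)\|\le2e^{x/\theta}$. For complex $x$ and $k\le d$, we have $|\binom xk|\le(|x|+d)^k/k!$, so that $\|P(x)\|\le2e^{6d}$ when $|x|\le4d\theta+1$.

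The residual $P(x+1)-B(x)P(x)$ is holomorphic on the disc and vanishes at $0,\dots,d-1$. Divide it by $x(x-1)\cdots(x-d+1)$, whose modulus on the boundary is at least $(3d\theta)^d$. By the maximum principle, the residual at an integer $0\le x\le d\theta/300$ has norm at most
\[
2(1+\sup\|B\|)\,e^{6d}\Bigl(\frac{x}{3d\theta}\Bigr)^d.
\]
We conclude since $e^6/900<1/2$.
\end{IEEEproof}

Writing down all the coefficients of $P$ would take quadratic time. We only need two of its values.

\begin{lemma}\label{lem:cost}
In the setting of Prop.~\ref{prop:extra}, suppose that $B(0),\dots,B(d-1)$ are given, with entries of size at most~$\ell$. Let $h\ge0$ be an integer with $\log(d+h)\le\ell$. Then $P(0)$ and $P(h)$ can be computed exactly in time $\sO(d\ell)$.
\end{lemma}

\begin{IEEEproof}
Let $M_k=B(k-1)\cdots B(0)$, so that $P(k)=M_kP(0)$ for $k\le d$. Both $\Delta^dP(0)$ and, for $h>d$, the value $P(h)$ are of the form $\bigl(\sum_{k\le d}c_kM_k\bigr)P(0)$, with
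\[
c_k=(-1)^{d-k}\binom dk\quad\text{or}\quad c_k=\prod_{0\le i\le d,\ i\ne k}\frac{h-i}{k-i}.
\]
In both cases, $c_{k+1}/c_k$ has size $O(\ell)$. The pair $(c_kM_k,\sum_{i<k}c_iM_i)$ therefore obeys a linear recurrence with matrices of size $O(\ell)$, and binary splitting applies. The boundary conditions in~\eqref{eq:bvp} then form an $s\times s$ system for $P(0)$. It is nonsingular by Prop.~\ref{prop:extra}.
\end{IEEEproof}

\section{The auxiliary sequences}\label{sec:aux}

We fix an index $n\le N^2$ and build a frame on a block that starts at~$n$.

Round $n^{1/m}$ to $O(\log n)$ bits and truncate the binomial series after $O(\log n)$ terms. This gives a polynomial in $\Q[x]$ that approximates $(n+x)^{1/m}$ on $|x|\le2n/3$ with relative error $n^{-K}$, where $K$ is a large constant. Substitute it for $z^{1/m}$ in $T$ and $\lambda_j$, and call the results $\tilde T(x)$ and $\tilde\lambda_j(x)$. The \emph{auxiliary sequences} are
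\[
\Pi_j(x)=\prod_{0\le k<x}\tilde\lambda_j(k).
\]
The change of unknown $U_{n+x}=\Pi_j(x)\tilde T(x)P(x)$ turns~\eqref{eq:sys} into $P(x+1)=B_j(x)P(x)$, where
\[
B_j(x)=\tilde\lambda_j(x)^{-1}\,\tilde T(x+1)^{-1}A(n+x)\tilde T(x).
\]
All the factors involved and their inverses are polynomially bounded. For $K$ large enough, Lemma~\ref{lem:normal} thus gives, on $|x|\le n/2$,
\begin{equation}\label{eq:Bj}
\begin{aligned}
\tilde\lambda_j(x)&=\lambda_j(n+x)\,(1+O(n^{-2})),\\
B_j(x)&=\Lambda(n+x)/\lambda_j(n+x)+O(n^{-2}).
\end{aligned}
\end{equation}
The values of $\tilde T$, $\tilde\lambda_j$ and $B_j$ at integers of this disc can be computed exactly in time $(\log n)^{O(1)}$.

We next separate slow and fast components. Unless $\lambda_i=\lambda_j$, there is $\gamma_{ij}\in\frac1m\Z$ such that
\[
M^{-1}n^{\gamma_{ij}}\le\Bigl|\frac{\lambda_i(n+x)}{\lambda_j(n+x)}-1\Bigr|\le Mn^{\gamma_{ij}}\qquad(|x|\le n/2),
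\]
for a fixed integer $M\ge1$. Set
\[
C_1=8(64M^2)^s,\quad\kappa=\frac1{300sC_1},\quad\rho=e^{d/(300s)},
\]
and assume that $n\ge C_1d$. Given $j$, consider the $s$ candidates
\[
\theta=(64M^2)^l\,\frac n{C_1d},\qquad0\le l<s.
\]
For each $i\neq j$, at most one of them puts $\theta n^{\gamma_{ij}}$ in the open interval $(\frac1{8M},8M)$. Choose a candidate that does so for no~$i$. Let $S$ consist of the $i$ with $\lambda_i=\lambda_j$ or $\theta n^{\gamma_{ij}}\le\frac1{8M}$.

We have $\theta\ge1$ and $4d\theta\le n/2$. By~\eqref{eq:Bj}, Prop.~\ref{prop:extra} applies to~$B_j$. It provides a polynomial vector $P^{(j)}$, and its estimates hold for $0\le x\le\kappa n$.

The auxiliary sequences themselves grow too fast to be extrapolated. We evaluate them by repeated squaring.

\begin{lemma}\label{lem:prod}
Let $h\le\kappa n$ be a power of two. Then $\Pi_j(h)$ can be computed with relative error $\preceq\eps$ in time $d(\log N)^{O(1)}$.
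\end{lemma}

\begin{IEEEproof}
For $l=1,2,4,\dots,h$, let $X_l=\prod_{0\le k<h/l}\tilde\lambda_j(lk)$. Then $X_1=\Pi_j(h)$, $X_h=\tilde\lambda_j(0)$, and $X_l=X_{2l}^2R_l$ for $l<h$, where
\[
R_l=\prod_{0\le k<h/(2l)}r(k),\qquad r(x)=\frac{\tilde\lambda_j(2lx+l)}{\tilde\lambda_j(2lx)}.
\]
By~\eqref{eq:Bj}, the modulus of $\tilde\lambda_j$ varies by a bounded factor on $|x|\le n/2$. Cauchy's inequality for its derivative then gives $r(x)=1+O(l/n)$ on $|x|\le n/(8l)$.

Put $\theta=n/(32dl)$. If $\theta<1$, then $R_l$ has fewer than $16d$ factors, and we use binary splitting. Otherwise, we have $|r-1|\le4dl/n=1/(8\theta)$ as $d$ is large, and $h/(2l)\le d\theta/300$. Hence Prop.~\ref{prop:extra} applies in dimension one, with $B=r$. All subproducts of $R_l$ are bounded above and away from zero. Summing the residuals, we see that $P(h/(2l))$ approximates $R_l$ with relative error $O(h\eps)$. This value is computed by Lemma~\ref{lem:cost}.

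Finally, we unroll $X_l=X_{2l}^2R_l$ at precision~$d$. The squarings magnify relative errors by a total factor $O(h)$.
\end{IEEEproof}

\begin{proposition}\label{prop:block}
Let $C_1d\le n\le N^2$, and let $h\le\kappa n$ be a power of two. There is a frame $Y$ on $[n,n+h]$ with weights $w_j$ and slack~$\rho$. At either endpoint~$n'$, its $j$th column can be computed with error $\preceq\eps\rho\,w_j(n')$ in time $d(\log N)^{O(1)}$.
\end{proposition}

\begin{IEEEproof}
The coefficients of $w_j$ are made of algebraic numbers and their logarithms. We can thus find a power of two $\bar w_j(n)\approx w_j(n)$ in time $(\log N)^{O(1)}$. Define the columns by
\[
Y_j(n+x)=\bar w_j(n)\,\Pi_j(x)\,\tilde T(x)\,P^{(j)}(x).
\]
By \eqref{eq:wj} and~\eqref{eq:Bj}, we have $\bar w_j(n)|\Pi_j(x)|\approx w_j(n+x)$. The defect of $Y_j$ is the norm of
\[
\bar w_j(n)\Pi_j(x+1)\tilde T(x+1)\bigl(P^{(j)}(x+1)-B_j(x)P^{(j)}(x)\bigr).
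\]
Prop.~\ref{prop:extra} now gives the required bounds on the defects and on~$\|H\|$.

It remains to bound $D(x)=\det(P^{(1)}(x),\dots,P^{(s)}(x))$ from below. At $x=0$, the matrix is within $1/12$ of the identity in operator norm, so $|D(0)|\ge(11/12)^s$. The matrix $\tilde\lambda_jB_j$ does not depend on~$j$, and by~\eqref{eq:normal} its determinant is $(1+O(n^{-2}))\prod_i\tilde\lambda_i$. Hence
\[
\bigl|D(x+1)-(1+O(n^{-2}))D(x)\bigr|\preceq\eps\rho^{s-1}.
\]
There are fewer than $n$ steps, so $|D(x)|$ stays above a positive constant. The claim on the cost follows from Lemmas \ref{lem:cost} and~\ref{lem:prod}.
\end{IEEEproof}

\section{Evaluation at moderate indices}\label{sec:moderate}

Passing from one block to the next would be as unstable as the recurrence itself. We therefore determine the coordinates of $U$ in all the frames at once.

\begin{proposition}\label{prop:moderate}
Under the hypotheses of Theorem~\ref{thm:main}, $U_N$ can be computed with error at most $2^{-p}\|U_N\|$ in time $p(\log pN)^{O(1)}$.
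\end{proposition}

\begin{IEEEproof}
Let $n_0=C_1d$. For $n\le n_0$, the product $A(n-1)\cdots A(0)$ and its inverse have norm $2^{O(d\log d)}$. Binary splitting and an approximation of $U_0$ to $O(d\log d)$ bits thus give $U_n$ within $\eps\|U_n\|$ in time $\sO(d)$. This settles the case $N\le n_0$, and provides $U_{n_0}$ otherwise.

Assume that $N>n_0$. Starting from $n_0$, go from $n_k$ to $n_{k+1}$ by adding the largest power of two that is at most $\kappa n_k$ and does not step over~$N$. Stop at the first $n_L\ge N^2$. Each step either multiplies the index by at least $1+\kappa/2$, or at least halves its distance to~$N$. Hence $L=O(\log N)$, $n_L\le2N^2$, and $N$ is one of the~$n_k$.

Let $Y^k$ be the frame of Prop.~\ref{prop:block} on $[n_k,n_{k+1}]$. Choose powers of two
\[
\sigma_{kj}\approx\min_{n_k\le n\le n_{k+1}}\Omega(n)/w_j(n);
\]
by monotonicity, the minimum is reached at an endpoint. The columns of $Z^k=Y^k\diag_j(\sigma_{kj})$ have norm $\preceq\rho\,\Omega(n)$ and defect $\preceq\eps\,\Omega(n)$. By Corollary~\ref{cor:frame}, there is a vector $\xi_k^*$ such that, on the block,
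\begin{equation}\label{eq:feasible}
\|\xi_k^*\|\preceq\rho^{s-1},\quad\|U_n-Z^k(n)\xi_k^*\|\preceq\eps\rho^{s-1}\Omega(n).
\end{equation}

To any $\xi=(\xi_0,\dots,\xi_{L-1})\in\C^{sL}$ we associate the jumps
\begin{align*}
J_0(\xi)&=\bigl(Z^0(n_0)\xi_0-U_{n_0}\bigr)/\bar\Omega(n_0),\\
J_k(\xi)&=\bigl(Z^k(n_k)\xi_k-Z^{k-1}(n_k)\xi_{k-1}\bigr)/\bar\Omega(n_k),
\end{align*}
where $0<k<L$ and $\bar\Omega(n)\approx\Omega(n)$ is a power of two. The coefficients of the affine map $J$ are $\preceq\rho$. We compute them with error $\preceq\eps\rho$, as elements of $\eps\Z[i]$, and call $\tilde J$ the resulting map. We then find the exact minimizer $\xi$ of
\[
\|\tilde J(\xi)\|_2^2+\eps^2\|\xi\|_2^2.
\]
The normal equations are positive definite, of dimension $O(\log N)$, with entries of size $O(d)$. Fraction-free elimination~\cite{Bareiss} solves them in time $d(\log N)^{O(1)}$.

By~\eqref{eq:feasible}, the objective is $\preceq(\eps\rho^s)^2$ at~$\xi^*$. The minimizer therefore satisfies $\|\xi\|\preceq\rho^s$ and $\|\tilde J(\xi)\|\preceq\eps\rho^s$, whence $\|J(\xi)\|\preceq\eps\rho^{s+1}$.

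Let $V(n)=Z^k(n)\xi_k$ for $n_k\le n<n_{k+1}$, the last block including~$n_L$. The defect of $V-U$ and its value at $n_0$ are $\preceq\eps\rho^{s+1}\Omega$. Its value at $n_L$ is $\preceq\rho^{s+1}\Omega$. Since $\rho^{s+1}\le2^{d/100}$, Lemma~\ref{lem:stab}(b) gives
\[
\|V(N)-U_N\|\preceq\eps^{1/2}\rho^{s+1}\Omega(N)\preceq2^{-0.49d}\|U_N\|.
\]
Evaluating $V(N)$ from the rounded data adds an error $\preceq\eps\rho^{s+1}\Omega(N)$. For $C_0$ large enough, the total is at most $2^{-p}\|U_N\|$.
\end{IEEEproof}

\section{The auxiliary integrals}\label{sec:integrals}

When $\log N$ is large, we can no longer afford $\log N$ blocks. We shall reach $N$ in one step, by expanding the formal solutions on shifts of the function
\[
\phi(z)=\int_0^\infty e^{-t+Q(t)}t^{z-1}\dd t,\quad Q(t)=\sum_{0<k<m}Q_kt^{k/m},
\]
defined for $\re z>0$. Integration by parts gives
\begin{equation}\label{eq:phirec}
z\phi(z)=\phi(z+1)-\sum_{0<k<m}\tfrac km\,Q_k\,\phi(z+\tfrac km).
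\end{equation}

\begin{proposition}\label{prop:phi}
(a) As $\nu\to+\infty$, uniformly for bounded $\zeta\in\C$, there is an asymptotic expansion
\[
\phi(\nu+\zeta)\sim c_Q\,\Gamma(\nu)e^{q(\nu)}\nu^\zeta\Bigl(1+\sum_{k\ge1}h_k(\zeta)\nu^{-k/m}\Bigr).
\]
Here $c_Q\ne0$, the $h_k$ are polynomials, and $q(\nu)=\sum_{0<k<m}q_k\nu^{k/m}$. Every $q$ of this form arises from some~$Q$.

(b) Fix algebraic numbers $Q_k$ and $\alpha$, a rational $\mu>0$ and an integer $l\ge0$. For large integers $d'$ and $n$ with $d'^6\le n\le2^{d'}$, the derivative $\phi^{(l)}(\mu n+\alpha)$ can be computed within $2^{-d'}|\phi(\mu n)|$ in time $\sO(d')$.
\end{proposition}

\begin{IEEEproof}
We use the saddle point method, with an error term that is uniform in the number of terms. Let $t_0=\nu(1+o(1))$ be complex, and put $z_0=t_0-t_0Q'(t_0)$. Rotating the path of integration through~$t_0$, we get
\begin{equation}\label{eq:saddle}
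\phi(z_0+\zeta)=e^{-t_0+Q(t_0)}\,t_0^{z_0+\zeta}\int_0^\infty e^{\psi(\tau)}\tau^{\zeta-1}\dd\tau,
\end{equation}
where
\begin{multline*}
\psi(\tau)=-z_0(\tau-1-\log\tau)\\+\sum_kQ_kt_0^{k/m}\bigl(\tau^{k/m}-1-\tfrac km(\tau-1)\bigr).
\end{multline*}
Each bracket in the sum is $O(\tau-1-\log\tau)$ on $(0,\infty)$. For large~$\nu$, it follows that
\begin{equation}\label{eq:descent}
\re\psi(\tau)\le-\tfrac\nu2(\tau-1-\log\tau).
\end{equation}

Substitute $\tau=(1+x)^m$. Near $x=0$, we have $\psi=-\eta x^2+O(\nu x^3)$ with $\eta\sim m^2\nu/2$. The integrand becomes $e^{-\eta x^2}\chi(x)$, where
\[
\chi(x)=m(1+x)^{m\zeta-1}e^{\psi+\eta x^2}=\sum_k\chi_kx^k.
\]
This function is bounded on the disc $|x|\le\nu^{-1/3}$, so $\chi_k=O(\nu^{k/3})$ uniformly in~$k$. We claim that, for some $c>0$ and uniformly for $1\le K\le\nu^{1/5}$, the integral in~\eqref{eq:saddle} equals
\begin{equation}\label{eq:gauss}
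\sqrt{\frac\pi\eta}\biggl(\sum_{2k<K}\frac{(2k)!\,\chi_{2k}}{k!\,(4\eta)^k}+O\bigl(\nu^{-K/15}+e^{-c\nu^{1/5}}\bigr)\biggr).
\end{equation}
Indeed, by~\eqref{eq:descent}, the range $|x|>\nu^{-2/5}$ is absorbed in the second error term. On the remaining range, the Taylor polynomial of $\chi$ of degree $K-1$ is accurate to $O(\nu^{-K/15})$. On the real line, this polynomial is $O(K\exp(K\nu^{1/3}|x|))$, and $K\nu^{1/3}|x|=o(\nu x^2)$ for $|x|>\nu^{-2/5}$. We can thus complete the Gaussian integrals within the second error term, which proves the claim.

For (a), choose $t_0$ so that $z_0=\nu$. By the implicit function theorem, $(t_0/\nu)^{1/m}$ is a convergent power series in $\nu^{-1/m}$ with constant term~$1$. Then $\eta$ and the $\chi_k$ are Laurent series in $\nu^{-1/m}$, and the $\chi_k$ are polynomials in~$\zeta$. Define $q$ by
\[
-t_0+Q(t_0)+\nu\log t_0=\nu\log\nu-\nu+q(\nu)+O(1),
\]
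where the remainder is a power series in~$\nu^{-1/m}$. The expansion follows from \eqref{eq:saddle}, \eqref{eq:gauss} and Stirling's formula.

As $t_0$ is a critical point, the derivative of the last left-hand side with respect to $Q_k$ is $t_0^{k/m}\sim\nu^{k/m}$. Hence $q_k-Q_k$ depends only on $Q_{k+1},\dots,Q_{m-1}$, and the map $Q\mapsto q$ is onto.

For (b), let $\nu=\mu n$. Rounding a fixed truncation of the above series, we find $t_0^{1/m}\in\Q(i)$ of size $O(\log n)$ with $|z_0-\nu|\le1$. We use \eqref{eq:saddle} and~\eqref{eq:gauss} at $\zeta=\nu+\alpha-z_0$. By Cauchy's inequalities, they may be differentiated $l$ times in~$\zeta$. As $\log n\le d'\le n^{1/6}$, some $K=O(d'/\log n)$ gives the required accuracy.

Now $(1+x)\chi'(x)/\chi(x)$ is a polynomial in $x$ and $\zeta$ of bounded degree, with coefficients of size $O(\log n)$. The $\chi_k$ and their first $l$ derivatives in $\zeta$ therefore obey a vector recurrence of bounded order, with leading coefficient $k+1$ and matrices of size $O(\log n)$. The remaining factor of the summand in~\eqref{eq:gauss} is hypergeometric. Binary splitting evaluates the sum and its derivatives in time $\sO(K\log n)=\sO(d')$. The prefactors are elementary functions, needed at precision $O(d')$.
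\end{IEEEproof}

\section{Evaluation of the formal solutions}\label{sec:large}

In this section, we assume that $\mu>0$ in all the formal solutions~\eqref{eq:formal}. Consider one of them, and put $\nu=\mu n$. By Stirling's formula, after renaming its parameters, we can write it as
\begin{equation}\label{eq:formal2}
\hat f(n)=\beta^n\Gamma(\nu)e^{q(\nu)}\sum_kb_k(\log\nu)\,\nu^{\alpha-k/m},
\end{equation}
with $\beta$ still algebraic. Choose $Q$ corresponding to $q$ by Prop.~\ref{prop:phi}(a). Consider expressions
\begin{equation}\label{eq:y}
y(t)=e^{-t+Q(t)}\sum_ky_k(\log t)\,t^{\alpha-k/m},
\end{equation}
where the $y_k$ are polynomials of degree less than~$s$. When the sum is finite and $n$ is large, we set
\begin{align}
\mathcal My(n)&=\beta^n\int_0^\infty y(t)\,t^{\nu-1}\dd t\notag\\
&=\beta^n\sum_k\bigl(y_k(\partial)\phi\bigr)(\nu+\alpha-\tfrac km),\label{eq:mellin}
\end{align}
where $\partial$ denotes differentiation.

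Under $\mathcal M$, the shift of $n$ corresponds to multiplication by~$\beta t^\mu$, and multiplication by $n$ corresponds to $-\mu^{-1}t\partial_t$. Denoting by $\mathcal R$ the recurrence operator in~\eqref{eq:rec}, we thus have
\begin{equation}\label{eq:intertwine}
\mathcal R\mathcal M=\mathcal M\mathcal L,\qquad\mathcal L=\sum_{i=0}^sa_i(-\mu^{-1}t\partial_t)\circ\beta^it^{i\mu}.
\end{equation}
The differential operator $\mathcal L$ has coefficients in $\Qb[t^{1/m}]$. It is nonzero because $\mu>0$.

\begin{lemma}\label{lem:mellin}
The solutions $\hat f_j$ of Prop.~\ref{prop:formal}(b) can be chosen so that each is the termwise asymptotic expansion of $\mathcal M\hat y$, for a formal solution $\hat y$ of $\mathcal L$ of the form~\eqref{eq:y} with $k\ge0$, all of whose data lie in a number field. For large~$k$, the coefficient vectors of the $y_k$ obey a linear recurrence whose matrices are rational in~$k$. In particular, $\|y_k\|\le(k+2)^{O(k+1)}$.
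\end{lemma}

\begin{IEEEproof}
Differentiate the expansion of Prop.~\ref{prop:phi}(a) in~$\zeta$. We find that the $k$th term of~\eqref{eq:mellin} has an expansion of the form~\eqref{eq:formal2} that starts at index~$k$, with $b_k=c_Qy_k$. For every $k_0\in\Z$, the map $\mathcal M$ hence induces a triangular bijection between the formal series \eqref{eq:y} and~\eqref{eq:formal2} with $k\ge k_0$. The operators $\mathcal R$ and $\mathcal L$ lower the starting index by a bounded amount, so \eqref{eq:intertwine} extends to formal series. It follows that $\hat f=\mathcal M\hat y$ with $\mathcal L\hat y=0$.

The exponential parts and exponents of a differential operator over $\Qb$ are algebraic~\cite[Chap.~3]{vdPS}. Thus so are $\alpha$ and the~$Q_k$. We can then write
\[
e^{t-Q}\circ\mathcal L\circ e^{-t+Q}=t^{i_0/m}\sum_{i=0}^{i_1}t^{-i/m}R_i(t\partial_t),
\]
with polynomials $R_i$ over $\Qb$ and $R_0\ne0$. The equation $\mathcal L\hat y=0$ reads
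\begin{equation}\label{eq:yrec}
\sum_{i=0}^{i_1}R_i\bigl(\alpha-\tfrac{k-i}m+\partial\bigr)\,y_{k-i}=0\qquad(k\ge0).
\end{equation}
On polynomials of degree less than~$s$, the operator $\partial$ is nilpotent. For large~$k$, the coefficient of $y_k$ is therefore invertible, which gives the recurrence and the bound.

The solutions of~\eqref{eq:yrec} are thus determined by finitely many initial terms, subject to linear equations over~$\Qb$. Consequently, $\hat y$ is a linear combination of solutions with data in a number field. The Casoratian is multilinear, so we can replace each $\hat f_j$ by the image of one of these solutions while keeping it nonzero.
\end{IEEEproof}

\begin{proposition}\label{prop:large}
There is an integer constant $C_2\ge2m$ with the following property. If $N\ge N_1=d^{C_2}$, there is a frame $Y$ on $[N_1,N^2]$ with slack~$1$, whose weights $v_j$ depend only on the recurrence. For $n=N_1$ and $n=N$, its $j$th column can be computed with error $\preceq\eps v_j(n)$ in time $\sO(d)$.
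\end{proposition}

\begin{IEEEproof}
Consider one of the solutions of Lemma~\ref{lem:mellin}. Let $f(n)$ be the sum~\eqref{eq:mellin} over $0\le k<d$. Let $v$ be the weight that agrees with $|\beta^n\phi(\mu n)|$ up to a polynomial factor.

By Prop.~\ref{prop:phi}(a), for large real $\nu'$ and $l<s$, we have
\begin{align*}
|\phi(\nu'+\alpha-\tfrac1m)|&\le2\nu'^{-1/m}\,|\phi(\nu'+\alpha)|,\\
|\phi^{(l)}(\nu'+\alpha)|&\le\nu'\,|\phi(\nu'+\alpha)|.
\end{align*}
Iterate the first inequality and use the bound on~$y_k$. If $C_2$ is large enough, then for $n\ge N_1$ and $k\le2d$, the $k$th term of~\eqref{eq:mellin} has modulus at most
\begin{equation}\label{eq:term}
n^{C-k/(2m)}\,v(n),
\end{equation}
with $C$ independent of $k$ and~$d$.

By~\eqref{eq:yrec}, applying $\mathcal L$ to the truncated series leaves $O(1)$ terms, of indices $d+O(1)$, with coefficients bounded by $d^{O(d)}$. The same estimate and~\eqref{eq:intertwine} give
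\[
|\mathcal Rf(n)|\le n^{O(1)-d/(2m)}v(n)\preceq\eps v(n).
\]
Hence the vectors $Y_j(n)=(f_j(n),\dots,f_j(n+s-1))^{\mathrm T}$ have the defects required of a frame. Moreover, \eqref{eq:term} gives $\|H(n)\|\le n^{O(1)}$.

To bound the determinant, fix a large constant~$k_1$. The sum of the first $k_1$ terms of $f_j$ does not depend on~$d$, and its expansion agrees with $\hat f_j$ below index~$k_1$. The other terms add up to at most $2n^{C-k_1/(2m)}v_j(n)$. For $k_1$ large enough, $\det Y(n)$ is therefore equivalent to the leading term of the formal Casoratian, uniformly in~$d$. This yields $|\det H(n)|\ge n^{-O(1)}$.

It remains to evaluate $f(n)$ at an index $N_1\le n<N+s$. By~\eqref{eq:term}, only the first $K=O(d/\log n)$ terms matter. Equation~\eqref{eq:phirec} and its derivatives express the vector
\[
\bigl(\phi^{(l)}(z+\tfrac im)\bigr)_{0\le l<s,\ 0\le i<m}
\]
in terms of the same vector at $z+\frac1m$. For $z=\nu+\alpha-\frac km$, the matrix of this relation has size $O(\log n)$. Take the tensor product with the recurrence for the~$y_k$, and add one coordinate for the partial sum. Binary splitting then expresses the sum of $K$ terms, divided by $\beta^n$, as an exact linear combination of the $ms$ numbers $\phi^{(l)}(\nu+\alpha+\frac im)$. This takes time $\sO(K\log n)=\sO(d)$.

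The coefficients of this combination have modulus at most $2^{O(d)}$. It is thus enough to apply Prop.~\ref{prop:phi}(b) with $d'$ a constant multiple of~$d$, which is allowed once $C_2\ge7$. Finally, $\beta^n=\exp(n\log\beta)$ costs $\sO(d)$.
\end{IEEEproof}

\section{Complete algorithm}\label{sec:complete}

Let $M_0\ge0$ be an integer such that all formal solutions of the recurrence satisfied by $n!^{M_0}u_n$ have $\mu>0$. Let $N_1=d^{C_2}$ be the threshold of Prop.~\ref{prop:large} for that recurrence. The algorithm is as follows.

\begin{enumerate}
\item If $N\le N_1$, apply Prop.~\ref{prop:moderate} and stop. Otherwise, replace $u_n$ by $n!^{M_0}u_n$, and update $U$ and $\Omega$ accordingly.
\item Compute $U_{N_1}$ within $\eps\|U_{N_1}\|$ by Prop.~\ref{prop:moderate}.
\item Compute $Y(N_1)$ and $Y(N)$ by Prop.~\ref{prop:large}.
\item Solve $Y(N_1)\tilde\xi=U_{N_1}$ by Cramer's rule, in floating-point arithmetic at precision~$d$.
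\item Sum the $\tilde\xi_jY_j(N)$ over those $j$ for which $v_j$ does not exceed~$\Omega$. Return the first entry, divided by $N!^{M_0}$.
\end{enumerate}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Since $\log N_1=O(\log d)$, the calls to Prop.~\ref{prop:moderate} take time $\sO(d)$. So does Step~3. The factorial is given by Prop.~\ref{prop:phi}(b) with $Q=0$. The rest consists of $O(1)$ operations on numbers with $d$-bit significands and $O(\log N)$-bit exponents. The total cost is $\sO(d)=\sO(p+\log N)$.

We turn to the error when $N>N_1$. Corollary~\ref{cor:frame} gives a vector $\xi$ such that, on $[N_1,N^2]$,
\[
|\xi_j|\,v_j(n)\preceq\Omega(n),\qquad\|U_n-Y(n)\xi\|\preceq\eps\,\Omega(n).
\]
Put $g_j=v_j/\Omega$. If $v_j$ exceeds $\Omega$, the first bound at $n=N^2$, together with~\eqref{eq:exceeds}, yields
\[
|\xi_j|\,g_j(N)\preceq\frac{g_j(N)}{g_j(N^2)}\le\exp(-N^{1/(2m)})\le\eps.
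\]
The terms omitted in Step~5 are thus $\preceq\eps\,\Omega(N)$.

In Step~4, divide the $j$th column by $v_j(N_1)$ and the right-hand side by $\Omega(N_1)$. All entries are then $\preceq1$ and are known with error $\preceq\eps$, while the determinant is $\succeq1$ in modulus. The error bounds for Cramer's rule are invariant under such a scaling, so $|\tilde\xi_j-\xi_j|\,g_j(N_1)\preceq\eps$. If $v_j$ does not exceed~$\Omega$, then $g_j(N)\le g_j(N_1)$. Each retained term is therefore $\preceq\Omega(N)$, and is computed with error $\preceq\eps\,\Omega(N)$.

The sum thus approximates $U_N$ with error $\preceq\eps\|U_N\|$. As $(N+i)!\approx N!$ for $i<s$, the same holds for the original sequence after the final division. Taking $C_0$ large enough, we obtain~\eqref{eq:goal}.
\end{IEEEproof}

For the GMR method, the theorem means that the coefficients of a modified series can be obtained at a quasi-linear cost per term, whatever the order of their recurrence.

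\begin{corollary}\label{cor:gmr}
Let $y$ and $F$ be fixed entire functions satisfying linear differential equations over $\Qb(x)$. Assume that each of their Taylor coefficients is computable in quasi-linear time, and write $Fy=\sum G_nx^n$. In $\sO(N(p+\log N))$ bit operations, one can compute $\tilde G_0,\dots,\tilde G_N$ such that, for all $|x|\ge1$,
\[
\sum_{n=0}^N|\tilde G_n-G_n|\,|x|^n\le2^{-p}\sum_{n\ge0}|G_n|\,|x|^n.
\]
\end{corollary}

\begin{IEEEproof}
The product $Fy$ satisfies a linear differential equation over $\Qb(x)$, so $(G_n)$ meets the hypotheses of Theorem~\ref{thm:main} for some~$s$. Apply it to each index with precision $p+\lceil\log_2s\rceil$, and use $|G_{n+i}|\,|x|^n\le|G_{n+i}|\,|x|^{n+i}$.
\end{IEEEproof}

This is the bound one would get by rounding the exact coefficients to $p$ bits. If the $G_n$ are nonnegative and $x\ge1$, it amounts to a relative error $2^{-p}$ on the sum.

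\section{Outlook: Towards a uniform algorithm?}

We have not decided when the coefficients of a modified series form a minimal solution, a question raised in~\cite{CM}. Corollary~\ref{cor:gmr} shows that fast and accurate evaluation does not depend on the answer. Three limitations remain.

(i) \emph{Identifying the growth rate.} Theorem~\ref{thm:main} gives one algorithm for each sequence. To produce it from the recurrence and the initial values, one would have to find $\Omega$ among $w_1,\dots,w_s$. This requires a zero test for connection constants, and none is known even in the Fuchsian case~\cite{DMM,vdH25}.

(ii) \emph{Parameters.} Our constants depend on the recurrence. Prop.~\ref{prop:extra} is uniform, but the normal form of Lemma~\ref{lem:normal} is not, and it does not cover turning points that move with a parameter.

(iii) \emph{Practical efficiency.} We made no effort to reduce the constants or the logarithmic factors, and we have not implemented the algorithm. The range in which it outperforms Miller's method or plain binary splitting is still to be determined.

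\end{document}
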